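# Survival Bounds for Learners with Small γ-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The γ-regret of Liu and Su can be made sublinear in every finite MDP, even one with traps, because a trapped learner is compared only with the value of the trap. We ask whether a learner with small γ-regret *has* to get trapped, and how soon. For every finite MDP in which traps can be avoided, we identify a number $\kappa\in[0,1]$, the value of an explicit relative-entropy program. Among learners whose γ-regret is at most $T^{\beta+o(1)}$ on every MDP, the best probability of avoiding the traps for $T$ steps is $T^{-(1-\beta)\kappa+o(1)}$. One learner, told neither the MDP nor the traps, attains this rate everywhere. Two planning problems decide whether $\kappa=0$. If it is, this learner survives forever with positive probability. If not, every learner with sublinear γ-regret is trapped almost surely.

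## 1 Introduction

In non-episodic reinforcement learning some mistakes cannot be undone. Average-reward regret bounds usually exclude such mistakes by assuming that the MDP communicates. The γ-regret of Liu and Su (2020) needs no such assumption, since its benchmark follows the learner and forgives an irreversible mistake. However, it does not forgive caution: an action that is never tried might be the best one. A regret guarantee therefore forces the learner to take risks, and we ask how much risk it forces.

```
   ↺ reward ρ
   0 ⇄ 1 ⇄ 2 ⇄ ⋯ ⇄ L → trap
```
*Figure 1: Staying at state 0 pays $\rho\in(0,1)$. Every other move pays nothing.*

Consider Figure 1. If $\gamma^L\le\rho$, nothing at the end of the corridor could justify the walk, and the last action need never be tried. If $\gamma^L>\rho$, a learner with $\tilde O(\sqrt T)$ regret can leave it untried only with probability about $T^{-1/2}$. Its expected total reward is then at most about $\sqrt T$, although staying home earns $\rho T$. A better regret bound makes this outcome worse.

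When dangerous actions are only sometimes fatal, the learner can test them and hope to survive until it has enough evidence to give them up. Every exponent between the two extremes then occurs. We determine the exponent for all finite MDPs.

## 2 Preliminaries

The learner knows the state space $\mathcal S$ (of size $S$), the action space (of size $A$), the initial state $s_0$, the discount $\gamma\in(0,1)$, and a finite reward set $\mathcal R\subset[0,1]$ containing $1$. Let $H=1/(1-\gamma)$.

An MDP $N$ assigns to each *pair* $z=(s,a)$ a joint law of the reward and the next state. A *transition* is a triple $e=(z,r,s')$, and $N(e)$ is its probability. There are $d=S^2A|\mathcal R|$ transitions. We write $(Nu)(z)$ for the mean of a function $u$ at the next state.

Let $V_N,Q_N$ be the optimal discounted values and let $g_N(s,a)=V_N(s)-Q_N(s,a)$. With $z_h=(s_h,a_h)$, define
$$\mathrm{Regret}_\gamma(T)=\sum_{h<T}\big((1-\gamma)V_N(s_h)-r_h\big),\qquad G_N(T)=\mathbb E_N\sum_{h<T}g_N(z_h).$$
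The gap $g_N(z_h)$ is the conditional mean of $V_N(s_h)-r_h-\gamma V_N(s_{h+1})$. Hence $G_N(T)$ and $\mathbb E_N\mathrm{Regret}_\gamma(T)$ differ by at most $H$. We also use the standard fact that changing each law by at most $\epsilon$ in total variation changes $Q_N$ by at most $H^2\epsilon$.

**Traps and shelters.** Fix an MDP $M$ and a nonempty set of *traps* $F\subset\mathcal S\setminus\{s_0\}$, which need not be absorbing. Let $\tau=\min\{h:s_h\in F\}$.

The *safe graph* $\mathcal G$ has as vertices the states reachable from $s_0$ without entering $F$. Its edges are the transitions between vertices that have $M(e)>0$. Let $C(s)$ be the strongly connected component of $s$ in $\mathcal G$.

A *shelter* is a nonempty set $Z$ of pairs at vertices of $\mathcal G$ whose possible transitions all end at states of $Z$ and strongly connect those states. Distinct maximal shelters share no state. A pair is *free* if it lies in a shelter, and a state is free if it has a free pair. The other pairs at vertices of $\mathcal G$ are *risky*.

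We assume that a free state exists, since otherwise every policy is trapped almost surely (Lemma 8). For free $s$, let $W(s)$ be the optimal value when only free pairs are allowed. Fix a deterministic stationary policy $\sigma^*$ that uses free pairs at free states and attains $W$.

**The exponent.** For a vector $x\ge0$ indexed by transitions, put $|x|=\sum_ex(e)$, $x(z)=\sum_{r,s'}x(z,r,s')$, and
$$D_N(x)=\sum_{e=(z,r,s')}x(e)\ln\frac{x(e)}{x(z)N(e)}.$$
This function is positively homogeneous in $x$, and each pair contributes a nonnegative amount.

A *circulation* is a nonnegative weighting of edges with equal inflow and outflow at each vertex. For free $s$, let $\mathcal Y(s)$ be the polyhedral cone obtained from the circulations on $C(s)$ by zeroing the entries of free pairs. Let
$$\mathrm{Alt}(s)=\{N:\ N=M\text{ on the free pairs of }C(s),\ V_N(s)>W(s)\}.$$
Call $(s,y)$ *feasible* if $s$ is free, $y\in\mathcal Y(s)$, and $D_N(y)\ge1$ for all $N\in\mathrm{Alt}(s)$. The *survival exponent* is
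$$\kappa=\min\Big\{1,\ \inf_{(s,y)\text{ feasible}}D_M(y)\Big\}.$$
A feasible $y$ is a record of survived experiments which refutes every MDP where leaving the shelter would pay. The objective measures how unlikely that record is under $M$.

**Settled states.** Fix a state $f$ that is not a vertex of $\mathcal G$, for example a trap. Obtain $M^+$ from $M$ by making $f$ absorbing with reward $1$ and letting every risky pair pay $1$ and move to $f$. If $N=M$ on the maximal shelter containing $s$, then
$$W(s)\le V_N(s)\le V_{M^+}(s).\tag{1}$$
Indeed, a policy behaves identically in $N$ and $M^+$ until its first risky step, and from then on $M^+$ pays the maximum. Call a free state $s$ *settled* if $V_{M^+}(s)=W(s)$. By (1), this holds exactly when $\mathrm{Alt}(s)$ is empty.

## 3 Related Work

The $\tilde O(\sqrt T)$ bound of Liu and Su was sharpened by He et al. (2021), and Zamir et al. (2026) obtained variance-dependent bounds. Yang et al. (2021) proved logarithmic bounds for a closely related discounted regret. None of these bounds controls where the learner ends up.

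The closest earlier result is due to Cohen et al. (2021). They show that an agent which is asymptotically optimal in every computable environment is, under an assumption on the true environment, destroyed or incapacitated almost surely. That conclusion is qualitative and concerns a much larger class. For finite MDPs we show exactly when the analogous conclusion holds, and we find the optimal rate. Safe exploration in the sense of Moldovan and Abbeel (2012) instead restricts the learner using prior beliefs.

The constraints defining $\kappa$ descend from Graves and Lai (1997). Flow constraints, and components that can be sampled for free, appear in the regret theory of communicating MDPs (Boone and Maillard, 2025; Boone, 2025). The choice of $s$ resembles pure exploration with several correct answers (Degenne and Koolen, 2019). In those programs the data are typical and the cost is linear. Here the data are those of a survivor, so their frequencies are variables too.

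Trading one relative entropy against another goes back to Hoeffding (1965), whose test we use. Ratios of relative entropies also govern regret tails in bandits (Fan and Glynn, 2021). Shelters are end components in the sense of de Alfaro (1997).

## 4 Lower Bounds

Both theorems in this section are proved in the appendix. The first bounds the risk from below, even for a learner designed for $M$, $F$ and $T$.

**Theorem 1.** *Let $0<\lambda<\kappa$. There are a constant $c$ and finitely many MDPs $N_1,\dots,N_J$ such that, for every learner and every $T\ge1$,*
$$\mathbb P_M(\tau>T)\le c\left(\frac{1+\max_jG_{N_j}(T)}{T}\right)^{\lambda}.$$
*Each $N_j$ differs from $M$ only at risky pairs and at the state $f$.*

So γ-regret at most $T^{\beta+o(1)}$ on every MDP implies $\mathbb P_M(\tau>T)\le T^{-(1-\beta)\kappa+o(1)}$.

**Theorem 2.** *We have $\kappa=0$ if and only if some state is settled. If no state is settled, every learner with expected γ-regret $o(T)$ on every MDP has $\mathbb P_M(\tau<\infty)=1$.*

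## 5 Upper Bounds

The learner explores briefly and then commits to a policy, for as long as its evidence allows. Its fallback is an optimistic learner in the style of Jaksch et al. (2010), given in Lemma 5.

> **Algorithm 1.** Parameters: $\beta\in[0,1)$ and tolerances $\eta_k$.
>
> Draw $k\ge1$ with probability proportional to $\exp(-\sqrt k)$. Draw a deterministic stationary policy $\sigma$ uniformly. Choose one of two modes by a fair coin.
>
> - **Single mode.** Draw $\ell$ uniformly from $\{0,\dots,k^3\}$. Independently for each state $s$, draw $\pi(\cdot|s)$ uniformly from the simplex. Run Stage $k$, exploring with $\pi$ for $\ell$ steps. Then run the fallback forever.
> - **Repeating mode.** Draw uniformly a state $s^\circ$ and a nonempty set of allowed actions at each state. Run Stages $k,k+1,\dots$. Stage $j$ explores with uniformly random allowed actions. It stops exploring at its first visit to $s^\circ$ after $j^2$ steps, or after $j^3$ steps if that comes first.
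>
> **Stage $j$.**
> 1. Explore, and let $n$ be the transition counts of this exploration.
> 2. Let $\mathcal P=\{N:D_N(n)\le(1-\beta)j\}$. *Approve* each pair $z$ with $g_N(z)\le\eta_j$ for all $N\in\mathcal P$.
> 3. With probability $\exp(-(1-\beta)j)$, approve all pairs.
> 4. Follow $\sigma$ for $\lceil\exp(j)\rceil$ steps. If it proposes an unapproved pair, switch to the fallback forever instead.

Step 3 handles the case $\kappa=1$, the test in single mode handles $\kappa<1$, and repeating mode gives permanent survival when $\kappa=0$.

**Theorem 3.** *Let $\beta\in[0,1)$ and $\eta_k=k^{-1/3}$. Algorithm 1 has the following properties.*

1. *For every MDP $N$ there is a constant $c_N$ with $\mathbb E_N\mathrm{Regret}_\gamma(T)\le c_NT^\beta\ln^{3d+1}(2T)$ for all $T$.*
2. *For every $(M,F)$ with a free state, $\mathbb P_M(\tau>T)=T^{-(1-\beta)\kappa+o(1)}$.*
3. *If $\kappa=0$, then $\mathbb P_M(\tau=\infty)>0$.*

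Apart from exact ties, the same exponent is compatible with a worst-case regret bound. Call $(M,F)$ *regular* if, for every free state $v$, no deterministic stationary policy $\pi$ with $\pi(v)\ne\sigma^*(v)$ has value exactly $W(v)$ at $v$ in $M^+$. For fixed next-state probabilities, this excludes only mean rewards lying in finitely many hyperplanes.

**Theorem 4.** *Let $\beta\in[1/2,1)$ and $\eta_k=0$. Then property 1 holds with a constant independent of $N$, and property 2 holds for every regular $(M,F)$.*

### 5.1 Proof of Theorem 3

We need three lemmas, which are proved in the appendix.

**Lemma 5.** *There is a learner with $\mathbb E_N\sum_{h<T}g_N(z_h)^2\le c\ln^3(2T)$ for all $N$, all $T$ and all initial states. The constant $c$ depends only on $S,A,\mathcal R,\gamma$.*

**Lemma 6.** *(i) In any stage, given the past, the counts equal $n$ with $N$-probability at most $\exp(-D_N(n))$.*

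*(ii) Let $n$ be the counts of a path in $\mathcal G$ from $s_0$ to $s$ of length at most $k^3$. Given $k$ and single mode, the exploration has counts $n$ and ends at $s$ with $M$-probability at least $(k+1)^{-O(1)}\exp(-D_M(n))$.*

**Lemma 7.** *Let $s$ be free, $y\in\mathcal Y(s)$ and $\alpha>0$. For all large $k$ there is a path in $\mathcal G$ from $s_0$ to $s$, of length $O(k^2)$, whose counts $n$ satisfy:*

- *(i) $D_M(n)=\alpha kD_M(y)+o(k)$;*
- *(ii) $D_N(n)\ge\alpha kD_N(y)-o(k)$, uniformly in $N$;*
- *(iii) each free pair of $C(s)$ is used $\Theta(k^2)$ times, and its empirical law is within $O(1/k)$ of its law in $M$.*

**Regret.** Fix $N$, and let $g_{\min}$ be its smallest positive gap. (If there is none, $G_N=0$.) By Lemma 5, the fallback contributes at most $c\ln^3(2T)/g_{\min}$ to $G_N(T)$.

In Stage $j$, Lemma 6(i) and a union bound over counts give
$$\mathbb P_N(N\notin\mathcal P\mid\text{past})\le(j^3+1)^d\exp(-(1-\beta)j).$$
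If $N\in\mathcal P$, Step 3 does not fire, and $\eta_j<g_{\min}$, then every approved pair has gap zero. The finitely many stages with $\eta_j\ge g_{\min}$ cost a constant in total. Any other stage, given that it starts, contributes at most
$$Hj^3+2H(j^3+1)^d\exp(-(1-\beta)j)\min\{T,2\exp(j)\}=O(j^{3d}T^\beta),$$
because $\min\{T,x\}\le T^\beta x^{1-\beta}$.

The index of the first stage has finite moments of all orders. Every later stage that starts before time $T$ has $j\le1+\ln T$. Summing over stages proves property 1.

**Survival up to time $T$.** By Theorem 1 and property 1, it suffices to bound $\mathbb P_M(\tau>T)$ from below. With probability $T^{-o(1)}$, the learner draws single mode, $k=\lceil\ln T\rceil$ and $\sigma=\sigma^*$. Condition on this.

With probability $\Omega(k^{-3})$, the exploration is exactly a shortest path in $\mathcal G$ to a free state. If Step 3 then fires, the learner stays in a shelter for at least $T$ steps. Hence $\mathbb P_M(\tau>T)\ge T^{-(1-\beta)-o(1)}$.

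Now let $(s,y)$ be feasible, let $\alpha>1-\beta$, and take $n$ from Lemma 7. By Lemmas 6(ii) and 7(i), the exploration produces $n$ and ends at $s$ with probability at least $T^{-\alpha D_M(y)-o(1)}$. Let $R$ be the set of states that $\sigma^*$ can reach from $s$ in $M$. We claim that, for large $k$, all pairs $(v,\sigma^*(v))$ with $v\in R$ are then approved.

Take $N\in\mathcal P$. By Lemma 7(ii), Lemma 7(iii) and Pinsker's inequality, there is a constant $\theta<1$ such that, for large $k$,
$$D_N(y)\le\theta,\qquad N\text{ is within }O(k^{-1/2})\text{ of }M\text{ on the free pairs of }C(s).\tag{2}$$
Let $N'$ be $N$ with the free pairs of $C(s)$ reset to $M$. Then $D_{N'}(y)=D_N(y)<1$, so $N'\notin\mathrm{Alt}(s)$, and (1) gives $V_{N'}(s)=W(s)$. Thus $\sigma^*$ is optimal from $s$ in $N'$, and $g_{N'}(v,\sigma^*(v))=0$ for all $v\in R$. By (2), $g_N(v,\sigma^*(v))=O(k^{-1/2})\le\eta_k$. This proves the claim.

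The learner therefore follows $\sigma^*$ for at least $T$ steps and survives. Letting $\alpha\downarrow1-\beta$ and optimizing over $(s,y)$ proves property 2.

**Permanent survival.** If $\kappa=0$, Theorem 2 gives a settled state $s$. Let $Z$ be its maximal shelter. With positive probability the learner draws repeating mode, $\sigma=\sigma^*$, $s^\circ=s$ and a given large $k$, and it allows exactly the free actions at states of $Z$ and all actions elsewhere. With positive probability it then follows a shortest safe path into $Z$. It cannot leave $Z$ before switching to the fallback.

Exploration in $Z$ is an irreducible finite Markov chain. By exponential concentration of its visit counts and Hoeffding's inequality, the following hold in Stage $j$ except with probability $O(j^3\exp(-cj))$:

- the exploration stops at $s$;
- every pair of $Z$ is used $\Omega(j^2)$ times;
- all their empirical laws are within $j^{-1/2}$ of $M$.

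Then every $N\in\mathcal P$ is within $O(j^{-1/2})$ of an MDP $N'$ that equals $M$ on $Z$. Since $s$ is settled, (1) gives $V_{N'}(s)=W(s)$, and approval follows as above. For large $k$, the failure probabilities over $j\ge k$ sum to less than $1/2$. ∎

### 5.2 Proof of Theorem 4

With $\eta_j=0$ there are no exceptional stages in the regret bound. By Lemma 5 and Cauchy–Schwarz, the fallback costs $O(\sqrt{T\ln^3(2T)})$ uniformly in $N$. This proves the first statement.

For the second, only the approval claim needs a new proof. Suppose it fails for infinitely many $k$. Along a subsequence there are a fixed $v\in R$, a fixed action $a\ne\sigma^*(v)$, and MDPs in $\mathcal P$ which make $a$ optimal at $v$ and converge to some $N$.

By (2) and lower semicontinuity, $N=M$ on the free pairs of $C(s)$ and $D_N(y)\le\theta$. As before, $V_N=W$ on $R$. The action $a$ is still optimal at $v$ in $N$, so $N$ has an optimal deterministic policy $\pi$ with $\pi(v)=a$. The value of $\pi$ at $v$ is $W(v)$ in $N$. In $M^+$ it is at least as large, and by regularity it is strictly larger.

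Obtain $N_\epsilon$ from $N$ by making $f$ absorbing with reward $1$ and using $(1-\epsilon)N+\epsilon M^+$ at the risky pairs of $C(s)$. Condition on which component is used at the first risky step. Later jumps to $f$ can only help, so
$$V^\pi_{N_\epsilon}(v)\ge(1-\epsilon)V^\pi_N(v)+\epsilon V^\pi_{M^+}(v)>W(v).$$
Since $\sigma^*$ can reach $v$ from $s$, we get $N_\epsilon\in\mathrm{Alt}(s)$. But $D_{N_\epsilon}(y)\le\theta-|y|\ln(1-\epsilon)<1$ for small $\epsilon$, which contradicts feasibility. ∎

## 6 Technical Discussions

### 6.1 Evaluating the Exponent

**The corridor.** In Figure 1, $W(i)=H\gamma^i\rho$ and $V_{M^+}(i)=H\max\{\gamma^i\rho,\gamma^{L-i}\}$. So $\kappa=0$ exactly when $\gamma^L\le\rho$. Otherwise nothing is feasible, because $\mathcal Y(i)=\{0\}$, and $\kappa=1$.

**Hazardous arms.** Take one safe state, where action $0$ pays $\rho<1$ and stays. Each other action $a$ leads to a trap with probability $p_a\in(0,1)$, and otherwise pays $r_a<\rho$ and stays.

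An alternative that gives this loop probability $\nu$ can make $a$ better than action $0$ exactly when $\nu(r_a+\gamma H\rho)+(1-\nu)H>H\rho$. It can give the other loops probability $1$, so the constraints separate over actions. This yields
$$\kappa=\min\left\{1,\ \sum_{a\neq0}\frac{\ln\frac1{1-p_a}}{\ln\left(1+\frac{(1-\gamma)(\rho-r_a)}{1-\rho}\right)}\right\}.$$

**Long horizons.** Suppose a trap is reachable from every vertex of $\mathcal G$ and all mean rewards are below $1$. Then $\kappa=1$ for all $\gamma$ close enough to $1$.

To see this, let $N$ be $M$ with the traps made absorbing with reward $1$. Random actions reach a trap almost surely, so $(1-\gamma)V_N\to1$ on $\mathcal G$, while $(1-\gamma)W$ stays bounded away from $1$. Hence $N$ eventually lies in every $\mathrm{Alt}(s)$. Since $D_N=D_M$ on $\mathcal Y(s)$, every feasible $y$ has $D_M(y)\ge1$.

### 6.2 Consequences of the Lower Bound

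If traps are absorbing and pay nothing, the expected total reward is at most $\sum_{h<T}\mathbb P_M(\tau>h)$. For a learner with regret at most $T^{\beta+o(1)}$ on every MDP, this sum is at most $T^{1-(1-\beta)\kappa+o(1)}$. When $\kappa=1$, the regret guarantee thus becomes a cap on total reward.

Knowing the traps need not help. If some state outside $F$ is not a vertex of $\mathcal G$, we may take it as $f$. All the MDPs in Theorem 1 then agree with $M$ on $F$, so the bound applies to learners that know which states are traps and what happens in them.

### 6.3 Limits of the Upper Bound

Algorithm 1 identifies the exponent, but its constants are poor and we make no claim about its running time. The counting arguments need a finite reward set. We have not determined the exponent at irregular instances when the regret bound must be uniform over MDPs.

## Appendix A Proof of Theorem 1

**Lemma 8.** *(i) In $M$, the expected number of risky steps before $\tau$ is bounded uniformly over learners.*

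*(ii) There is $c>0$ with $D_M(y)\ge c|y|$ for all free $s$ and all $y\in\mathcal Y(s)$.*

*Proof.* We claim that some $\varphi:\mathcal S\to\mathbb R$ satisfies
$$\varphi(v)-(M\varphi)(v,a)\ge\mathbf 1\{(v,a)\text{ is risky}\}\tag{3}$$
for all pairs at vertices of $\mathcal G$. Otherwise, Farkas' lemma gives a measure $\mu\ge0$ on these pairs that charges a risky pair and is stationary: the mass at each state equals the mass sent to it by $M$. The support of a stationary measure splits into recurrent classes. These are shelters, which is a contradiction.

Summing (3) up to $\tau$ bounds the expectation in (i) by $\max\varphi-\min\varphi$.

For (ii), first note that $\varphi$ is constant on each shelter. Indeed, by (3), the successors within a shelter of a state minimizing $\varphi$ there also minimize it. Let $x$ be a circulation with risky part $y$. Then $\sum_{e=(v,a,r,v')}x(e)(\varphi(v)-\varphi(v'))=0$, and free edges contribute nothing.

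If $D_M(y)=0$, then $y(e)=y(z)M(e)$ for all $e$, so by (3) the risky edges contribute at least $|y|$. Hence $y=0$. Continuity, homogeneity and compactness now give (ii). ∎

Fix a free state $s$ and write $C=C(s)$. Since $\kappa>0$, the set $\mathrm{Alt}(s)$ is nonempty.

**Step 1: normalizing alternatives.** Call $N$ *normal* if it differs from $M$ only at $f$ and at risky pairs of $C$, and is positive on every edge of $C$. For every $N\in\mathrm{Alt}(s)$ and $\epsilon>0$, there is a normal $N'\in\mathrm{Alt}(s)$ with $N'\ge(1-\epsilon)N$ on the edges of $C$.

To build it, make $f$ absorbing with reward $1$, and let every transition that leaves $C$ pay $1$ and go to $f$ instead. This cannot lower the value at $s$. States outside $C\cup\{f\}$ are now unreachable from $s$, so reset them to $M$. Finally, mix a small amount of $M$ into the risky pairs of $C$. By continuity, the value at $s$ stays above $W(s)$.

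**Step 2: a finite family.** Take $y\in\mathcal Y(s)$ with $|y|=1$, so that $D_M(y)>0$ by Lemma 8. Some $N\in\mathrm{Alt}(s)$ has $\lambda D_N(y)<D_M(y)$, since otherwise $\lambda y/D_M(y)$ would be feasible with objective $\lambda<\kappa$. By Step 1 we may take $N$ normal. With $K(e)=y(e)/y(z)$, the inequality reads
$$\sum_ey(e)\ln\frac{M(e)}{K(e)^{1-\lambda}N(e)^\lambda}<0.\tag{4}$$
Extend $K$ to an MDP by setting $K=M$ at pairs with $y(z)=0$. Then mix in a little of $M$, so that $K$ is positive on the edges of $C$ and (4) still holds.

For fixed $K$ and $N$, condition (4) is linear in $y$ with finite coefficients, so it is open. By compactness, there is a finite nonempty family $(K_j,N_j)$ such that every $y\in\mathcal Y(s)$ makes the left side of (4) nonpositive for some $j$. (If $\mathcal Y(s)=\{0\}$, take $K_1=M$ and any normal alternative $N_1$.)

**Step 3: change of measure.** Let $\omega$ be a path in $\mathcal G$ from $s_0$ to $s$. Once it enters $C$ it stays there, and fewer than $S$ extra edges close its part in $C$ into a circulation.

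The MDPs $M,K_j,N_j$ agree on all edges of $\omega$ except the risky edges of $C$. The learner's action probabilities are a common factor of all three path probabilities. So, for a constant $c$ that accounts for the extra edges,
$$\mathbb P_M(\omega)\le c\sum_j\mathbb P_{K_j}(\omega)^{1-\lambda}\,\mathbb P_{N_j}(\omega)^\lambda.$$
For any prefix-free set $E$ of such paths, Hölder's inequality gives
$$\mathbb P_M(E)\le c\sum_j\mathbb P_{N_j}(E)^\lambda.\tag{5}$$

**Step 4: survival causes regret in the alternatives.** Let $m=\lceil T/(2S)\rceil$, and let $\delta\in(0,1/2]$ be chosen below. Let $E_s$ be the set of paths in $\mathcal G$ from $s_0$ that have length less than $T$, end with their $m$-th visit to $s$, and contain at most $\delta T$ risky steps. This set is prefix-free.

A run that survives $T$ steps with at most $\delta T$ risky steps visits some free state at least $m$ times. By Lemma 8(i) and Markov's inequality,
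$$\mathbb P_M(\tau>T)\le O\big(1/(\delta T)\big)+\sum_{s\text{ free}}\mathbb P_M(E_s).\tag{6}$$

Fix $N=N_j$, and let $Z$ be the maximal shelter containing $s$. Put $u=V_N-W$ on the states of $Z$ and $u=0$ elsewhere. Then $0\le u\le H$ and $u(s)>0$. For $z=(v,a)\in Z$, the Bellman inequality for $W$ gives
$$g_N(z)\ge u(v)-\gamma(Nu)(z).$$
This is trivially true when $v$ lies outside $Z$. At risky pairs it holds after subtracting $H$ from the right side.

Let $X_t=\gamma\sum_{h<t}\big((Nu)(z_h)-u(s_{h+1})\big)$. Under $N$ this is a martingale with increments bounded by $H$. Summing along a path in $E_s$, and using $g_N\ge0$ afterwards, we get
$$\sum_{h<T}g_N(z_h)+\max_{t\le T}|X_t|\ge(1-\gamma)m\,u(s)-H-H\delta T.$$
Let $b=(1-\gamma)u(s)/(2S)$, and choose $\delta\le b/(4H)$ for all of the finitely many pairs $(s,j)$. For $T\ge4H/b$, the right side is at least $bT/2$. The inequalities of Markov and Kolmogorov then give
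$$\mathbb P_N(E_s)\le\frac{4G_N(T)}{bT}+\frac{16H^2}{b^2T}.$$
Combine this with (5) and (6), collect the families over all free $s$, and enlarge $c$ to cover small $T$. ∎

## Appendix B Proof of Theorem 2

If $s$ is settled, then $\mathrm{Alt}(s)$ is empty. So $(s,0)$ is feasible and $\kappa=0$.

If no state is settled, each $\mathrm{Alt}(s)$ contains a normal $N$, by Step 1 above. For this $N$ we have $D_N(y)\le c'|y|$ on $\mathcal Y(s)$. Every feasible $y$ therefore has $|y|\ge1/c'$, and Lemma 8(ii) gives $\kappa>0$. The last statement follows by letting $T\to\infty$ in Theorem 1. ∎

## Appendix C Proof of Lemma 5

First suppose that $T$ is known. For each pair $z$, let $n$ be the largest power of two not exceeding its visit count, and let $\hat N(z)$ be the empirical law of its first $n$ outcomes. Put $b(z)=H\min\{1,c\sqrt{\ln(2T)/n}\}$. For an untried pair, take $b(z)=H$ and any law.

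By Hoeffding's inequality, we can choose $c$ so that, with probability at least $1-1/T$, every estimate used is within $b(z)/H$ of $N$ in total variation. The learner acts greedily with respect to the solution of
$$\bar Q(z)=\min\big\{H,\ \mathbb E_{\hat N(z)}[r+\gamma\bar V(s')]+b(z)\big\},\qquad\bar V(s)=\max_a\bar Q(s,a).$$
Let $w=\bar V-V_N$. When the current estimates are accurate, $\bar Q\ge Q_N$ by monotonicity, so $w\ge0$. Moreover,
$$w(s_h)+g_N(z_h)=\bar Q(z_h)-Q_N(z_h)\le2b(z_h)+\gamma(Nw)(z_h).$$
Squaring and using convexity gives
$$g_N(z_h)^2\le4Hb(z_h)^2+(Nw^2)(z_h)-w(s_h)^2.$$
When the estimates are inaccurate, this holds with an extra $2H^2$, which costs $O(1)$ in total expectation.

We have $\sum_{h<T}b(z_h)^2=O(\ln^2(2T))$. The last two terms telescope in expectation, with a loss of at most $H^2$ at each of the $O(\ln(2T))$ changes of $w$. The total is thus $O(\ln^2(2T))$. Restarting with doubled horizons removes the knowledge of $T$ and costs one more logarithm. ∎

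## Appendix D Proof of Lemma 6

(i) Let $\hat N$ be an MDP with the empirical laws of $n$. Every exploration path with counts $n$ has $N$-probability equal to $\exp(-D_N(n))$ times its $\hat N$-probability. The latter probabilities sum to at most $1$.

(ii) The length $\ell$ is correct with probability $1/(k^3+1)$. Let $n(v)$ be the number of exits from state $v$ along the given path. Products over $v$ below range over states with $n(v)\ge1$.

At each state, keep the last exit in place and permute the others. The last exits from states other than $s$ form a tree directed towards $s$. So each rearrangement again describes a path from $s_0$ to $s$ with counts $n$ (van Aardenne-Ehrenfest and de Bruijn, 1951). This gives at least $\prod_v(n(v)-1)!\big/\prod_en(e)!$ distinct paths.

After averaging over $\pi$, each of these paths has probability
$$\prod_eM(e)^{n(e)}\prod_v\frac{(A-1)!\prod_an(v,a)!}{(n(v)+A-1)!}.$$
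Their total probability is therefore at least
$$\prod_v(n(v)+A)^{-A}\prod_z\Big[n(z)!\prod_{e\text{ from }z}\frac{M(e)^{n(e)}}{n(e)!}\Big].$$
Each bracket is a multinomial probability. By the method of types, the product of the brackets is at least $(k^3+1)^{-d}\exp(-D_M(n))$. ∎

## Appendix E Proof of Lemma 7

Write a circulation with risky part $y$ as a sum of cycles in $C(s)$ with weights $c_i\ge0$. Traverse the $i$-th cycle $\lceil\alpha kc_i\rceil$ times.

In each maximal shelter inside $C(s)$, consider the chain that plays uniformly random free actions. Take a path of $k^2$ steps whose transition counts are within $O(k)$ of $k^2$ times their stationary frequencies. Such a path exists by Chebyshev's inequality.

Join all these pieces, starting at $s_0$ and ending at $s$, by paths in $\mathcal G$ of length less than $S$. The cycles and joins add only $O(k)$ transitions, so (iii) holds.

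Let $n'$ be the part of $n$ on risky pairs of $C(s)$. Then $\alpha ky\le n'\le\alpha ky+O(1)$ entrywise.

For (i), continuity and homogeneity give $D_M(n')=\alpha kD_M(y)+o(k)$. The free pairs of $C(s)$ contribute $O(1)$, by (iii) and the $\chi^2$ bound on relative entropy. Pairs outside $C(s)$ are used $O(1)$ times and also contribute $O(1)$.

For (ii), write $D_N(x)=\sum_ex(e)\ln(1/N(e))-\mathrm{Ent}(x)$. The first term is nondecreasing in $x$. The second is continuous, homogeneous and independent of $N$. Hence
$$D_N(n)\ge D_N(n')\ge\alpha kD_N(y)+\mathrm{Ent}(\alpha ky)-\mathrm{Ent}(n')=\alpha kD_N(y)-o(k).\qquad∎$$
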